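\documentclass[a4paper,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb}

\newcommand{\esr}{\varepsilon_{\mathrm{SR}}}
\newcommand{\esd}{\varepsilon_{\mathrm{SD}}}
\newcommand{\crd}{C_{\mathrm{RD}}}
\newcommand{\ysr}{Y_{\mathrm{SR}}}
\newcommand{\ysd}{Y_{\mathrm{SD}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bysr}{\mathbf{Y}_{\mathrm{SR}}}
\newcommand{\bysd}{\mathbf{Y}_{\mathrm{SD}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Glin}{G_{\mathrm{lin}}}
\newcommand{\Gch}{G_{\mathrm{ch}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

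\title{Linear Codebooks Do Not Achieve the Capacity of the Erasure Relay Channel with a Stronger Relay, Just Above the Decode-and-Forward Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the erasure relay channel in which the source reaches the relay and the destination through independent binary erasure channels with erasure probabilities $0<\esr<\esd<1$, and the relay has a noiseless link of rate $\crd$ to the destination. Decode-and-forward with a linear code is optimal up to the threshold $\crd=\esd-\esr$. Above it, Mondelli, Hassani and Urbanke obtained higher rates by chaining polar codes. We prove a limit on all schemes in which the source uses a binary linear code or a coset of one: whatever the relay does, an excess link rate $\delta$ increases the communication rate by at most $2\delta/(2+\Lambda)$, for an explicit constant $\Lambda>0$. In contrast, the capacity increases by $\delta-\Theta(\delta/\log(1/\delta))$ as $\delta\to0$. Hence, for each such pair of erasure probabilities, linear codebooks are strictly suboptimal for all sufficiently small $\delta>0$. More generally, if the affine hull of the codebook may exceed the codebook in rate by $\kappa$, the best increase is $\delta-\Theta(\delta/\log(2+\kappa/\delta))$, with constants that depend only on the erasure probabilities. The converse combines a coupling of the two erasure patterns with the polynomial method. In a regime where $\esr$ vanishes and $\esd$ vanishes much more slowly, our bounds give to first order the increase both of the capacity and of the best rate of linear codebooks.
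\end{abstract}

\section{Introduction}

In the relay channel of van der Meulen \cite{Me71}, a third terminal overhears a transmission and assists the receiver. The channel is called primitive \cite{Kim07} when this assistance travels over a separate noiseless link. The relay observes $\ysr$, the destination observes $\ysd$, and the relay may send $\crd$ bits per channel use to the destination. In the erasure relay channel, $\ysr$ and $\ysd$ are the outputs of two independent binary erasure channels (BECs) with a common input and erasure probabilities $\esr$ and $\esd$.

The cut-set bound, decode-and-forward, compress-and-forward, and a combination of the last two all go back to Cover and El Gamal \cite{CG79}. Zhang \cite{Zh88} showed that the cut-set bound can be loose for primitive relay channels, and explicit improvements followed in \cite{Xue14,WOX17,LO18}. The strongest general bounds that we know of are due to El Gamal, Gohari and Nair \cite{EGN21}. The link rate at which the capacity saturates was found, for broad classes of channels, in \cite{EGN21,Liu20}. The capacity itself remains open: a formula recently proposed in \cite{Po26} was refuted in \cite{Sh26}.

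The codes that have been designed for the erasure relay channel are linear. Bennatan, Shamai and Calderbank \cite{BSC14} use an LDPC code that the relay decodes only in part. Mondelli, Hassani and Urbanke \cite{MHU18} obtain a higher rate by chaining a compress-and-forward block to a decode-and-forward block, each implemented with a polar code. There is good reason to look at linear codes. They achieve the capacity of the BEC, and Dana et al.\ \cite{DGPHE06} proved that linear coding achieves the capacity of wireless erasure networks when the destination is told all erasure locations. Nonlinear codes are known to help for small codebooks on the BEC \cite{LMC17}. They are also needed in some networks with several messages \cite{DFZ05}, where the comparison is with schemes that are linear at every node.

In this work, we ask how far the rate of \cite{MHU18} can be improved, with and without a linear code at the source. We assume that the relay has the better channel, $0<\esr<\esd<1$. Decode-and-forward is then optimal for $\crd\le\esd-\esr$, and we write $\delta$ for the amount by which $\crd$ exceeds this threshold.

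Our main result is an upper bound on the rate that depends on the dimension of the affine hull of the codebook. Nothing is assumed about the relay or the decoder. For a linear codebook, the bound says that a fixed fraction of the excess link rate $\delta$ is always lost. We then show that a sparse signal, superposed on a codeword that the relay can decode, loses only a fraction of order $1/\log(1/\delta)$, and that this order is the best possible. Thus, for small $\delta$, a nonlinear codebook is necessary in a network with three nodes, one message and binary erasure links. The superposition scheme is a special case of the combined scheme of \cite{CG79}. The new ingredient is the converse, since a bound that treats all codebooks alike cannot separate linear codes from nonlinear ones.

Section~\ref{sec:prel} fixes the model and recalls the known bounds. Section~\ref{sec:main} contains our results and their proofs. Section~\ref{sec:num} evaluates them on one of the examples of \cite{MHU18}, and Section~\ref{sec:concl} lists what is left open.

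\section{Existing Upper and Lower Bounds}\label{sec:prel}

Logarithms are in base $2$. We write $h_2$ for the binary entropy function, $h_2^{-1}:[0,1]\to[0,1/2]$ for its inverse, $D(p\|q)$ for the binary relative entropy, and $(t)^+=\max\{t,0\}$. We assume throughout that
\begin{equation}\label{eq:standing}
0<\esr<\esd<1,\qquad \crd=\esd-\esr+\delta,\qquad \delta>0 .
\end{equation}

A code of length $n$ consists of a codebook $\cC\subseteq\F_2^n$, a relay map and a decoder. The source sends a uniformly random codeword $\bX\in\cC$, so the rate is $\frac1n\log|\cC|$. The relay sends an arbitrary function $M$ of its observation $\bysr$, taking at most $2^{n\crd}$ values. The decoder estimates $\bX$ from $(\bysd,M)$.

We call $\cC$ \emph{linear} if it is a linear subspace of $\F_2^n$ or a coset of one. This includes LDPC codes, polar codes with fixed frozen bits, and all codes obtained from them by puncturing or by placing blocks side by side. The \emph{excess dimension} of an arbitrary codebook is
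\begin{equation}
\kappa(\cC)=\frac{\dim\operatorname{aff}(\cC)-\log|\cC|}{n}\in[0,1],
\end{equation}
where $\operatorname{aff}(\cC)$ is the affine hull over $\F_2$. It vanishes exactly when $\cC$ is linear.

We say that a \emph{gain} $g$ is $\kappa$-achievable if there is a sequence of codes with $n\to\infty$, vanishing error probability, rate at least $1-\esr+g-o(1)$ and excess dimension at most $\kappa+o(1)$. Let $G_\kappa(\delta)$ be the supremum of the $\kappa$-achievable gains. Let $\Glin(\delta)\le G_0(\delta)$ be the corresponding supremum over linear codebooks, and let $G(\delta)=G_1(\delta)$. The capacity is then $1-\esr+G(\delta)$.

A causal relay is a special case of the relay above. Conversely, a block code can be run causally, over many blocks, with a delay of one block \cite{Kim07}. Doing so neither destroys linearity nor increases the excess dimension.

\subsection{Cut-Set Upper Bound and Its Improvements}

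The cut-set bound \cite{CG79} limits the rate to $\min\{1-\esd+\crd,\,1-\esr\esd\}$. Equivalently,
\begin{equation}\label{eq:cutset}
G(\delta)\le\min\{\delta,\ \esr(1-\esd)\}.
\end{equation}
The derivation of the first term discards the entropy $H(M\mid\bX)$, which is the part of the relay message that describes channel noise. The improvements in \cite{WOX17,LO18} keep this entropy and bound it from below. Our converse starts in the same way.

\subsection{Decode-and-Forward Lower Bound}

Take a random coset code of rate just below $1-\esr$ \cite[Section 6.2]{Ga68}. The relay decodes it and forwards $n(\esd-\esr)$ of the message bits. The other bits index a random coset code of rate just below $1-\esd$, which the destination decodes. Hence $\Glin(\delta)\ge0$, and the excess link rate is not used.

\subsection{Compress-and-Forward and Chaining Lower Bounds}

In \cite{BSC14,MHU18}, the relay compresses its observation by erasing further symbols at random, which raises the erasure probability from $\esr$ to some $q$. Set
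\begin{equation}
u(q)=\esr-\esd\, q,\qquad d(q)=h_2(\esr)-q\,h_2(\esr/q).
\end{equation}
Compress-and-forward with this description has gain $u(q)$ and needs the excess link rate $u(q)+d(q)$. The chaining scheme of \cite[Corollary 5]{MHU18} interpolates linearly between this point and decode-and-forward. Its gain, optimized over $q$, is
\begin{equation}\label{eq:chain}
\Gch(\delta)=\max_{\esr\le q\le\esr/\esd}\ u(q)\,\min\Bigl\{1,\ \frac{\delta}{u(q)+d(q)}\Bigr\}.
\end{equation}

We will use the estimates
\begin{equation}\label{eq:chainbounds}
\min\Bigl\{1,\ \frac{\delta}{\esr(1-\esd)+h_2(\esr)}\Bigr\}\le\frac{\Gch(\delta)}{\esr(1-\esd)}\le\min\Bigl\{1,\ \frac{\delta}{\esr\log(\esd/\esr)}\Bigr\}.
\end{equation}
The left inequality is the choice $q=\esr$. For the right one, note that $d(q)$ is the mutual information between the erasure indicators before and after compression. Write it as an average of two relative entropies, and keep only the term in which $\ysr$ is erased. This gives $d(q)\ge\esr\log(1/q)\ge\esr\log(\esd/\esr)$. Moreover, $0\le u(q)\le\esr(1-\esd)$.

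\section{Main Result}\label{sec:main}

Let $\Lambda$ be the positive solution of
\begin{equation}\label{eq:Lambda}
1-\esr+\esr\,2^{\Lambda}=2^{\esd\Lambda}.
\end{equation}
The function $\lambda\mapsto\log(1-\esr+\esr2^\lambda)-\esd\lambda$ is strictly convex, vanishes at $0$, tends to infinity with $\lambda$, and has its minimum at $\log\frac{\esd(1-\esr)}{\esr(1-\esd)}>0$. Hence $\Lambda$ exists, is unique, and lies to the right of this minimum. Since also $\esr2^\Lambda<2^{\esd\Lambda}$, we have
\begin{equation}\label{eq:Lambdabounds}
\log\frac{\esd}{\esr}<\Lambda<\frac{\log(1/\esr)}{1-\esd}.
\end{equation}

\begin{theorem}[Upper bound]\label{th:upper}
Consider the erasure relay channel under \eqref{eq:standing}, and let $\kappa\in[0,1]$. If the gain $g>0$ is $\kappa$-achievable, then
\begin{equation}\label{eq:upper}
\delta\ \ge\ g+\Lambda\,(g+\kappa)\,h_2^{-1}\Bigl(\frac{g}{g+\kappa}\Bigr).
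\end{equation}
In particular,
\begin{equation}\label{eq:upperlin}
\Glin(\delta)\le G_0(\delta)\le\frac{2}{2+\Lambda}\,\delta ,
\end{equation}
and, with no restriction on the codebook,
\begin{equation}\label{eq:uppergen}
\delta-G(\delta)\ \ge\ \Lambda\,\esr\,h_2^{-1}\bigl(G(\delta)/\esr\bigr).
\end{equation}
\end{theorem}

For the lower bound, define for $\eta\in(0,1/2]$
\begin{equation}\label{eq:gamma}
\gamma(\eta)=\esr\,h_2(\eta)-\esd\bigl[h_2(\eta)+\eta\,h_2(\esr)-h_2((1-\esr)\eta)\bigr].
\end{equation}

\begin{theorem}[Lower bound]\label{th:lower}
Consider the erasure relay channel under \eqref{eq:standing}. Let $\eta\in(0,1/2]$ and $\alpha\in(0,1]$ satisfy $\gamma(\eta)>0$ and
\begin{equation}\label{eq:linkcond}
\alpha\bigl(\gamma(\eta)+\eta\,h_2(\esr)\bigr)\le\delta .
\end{equation}
Then $G_\kappa(\delta)\ge\alpha\gamma(\eta)$ for every $\kappa\in[\alpha\esr,1]$. If $\eta=1/2$, then also $\Glin(\delta)\ge\alpha\gamma(\eta)$.
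\end{theorem}

\begin{remark}
The bound \eqref{eq:upperlin} restricts only the set of words that the source may send. The relay may decode in part, list decode, quantize or hash in any way. The bound also covers arbitrary subcodes of a linear code that have the same asymptotic rate. It does not cover shaping methods that keep only an exponentially small part of a linear code; for these, \eqref{eq:upper} applies with $\kappa>0$. We do not claim that the unrestricted bound \eqref{eq:uppergen} improves on \cite{EGN21}. We state it because it is explicit and suffices for the corollaries below.
\end{remark}

\begin{remark}
For $\alpha=1$, the rate in Theorem~\ref{th:lower} is an instance of partial decode-compress-and-forward \cite[Theorem 7]{CG79}, with a binary auxiliary variable $U$ and a description that depends on $U$. The numerical comparison with that scheme in \cite{MHU18} considered only descriptions obtained by further erasures, so it did not include this choice. For $\eta=1/2$, the rate is that of \cite[Theorem 1]{MHU18} for the description that replaces each erasure by $0$.
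\end{remark}

The first corollary separates linear codebooks from capacity. It also measures the excess dimension that is needed to do better.

\begin{corollary}\label{cor:sep}
Fix $0<\esr<\esd<1$.
\begin{enumerate}
\item As $\delta\to0$,
\begin{equation}\label{eq:loglaw}
\bigl(\Lambda-o(1)\bigr)\frac{\delta}{\log(1/\delta)}\ \le\ \delta-G(\delta)\ \le\ \Bigl(\frac{h_2(\esr)}{\esr(1-\esd)}+o(1)\Bigr)\frac{\delta}{\log(1/\delta)} .
\end{equation}
Consequently, $\Glin(\delta)\le G_0(\delta)<G(\delta)$ for all sufficiently small $\delta>0$.
\item There are constants $c_1,c_2>0$, depending only on $\esr$ and $\esd$, such that for all $\delta>0$ and $\kappa\in[0,1]$,
\begin{equation}\label{eq:tradeoff}
\frac{c_1\,\delta}{\log(2+\kappa/\delta)}\ \le\ \delta-G_\kappa(\delta)\ \le\ \frac{c_2\,\delta}{\log(2+\kappa/\delta)} .
\end{equation}
\end{enumerate}
\end{corollary}

For $\delta\le\esr(1-\esd)$, the middle terms of \eqref{eq:loglaw} and \eqref{eq:tradeoff} are gaps to the cut-set bound. The second corollary compares the gains with that of chaining when the relay is strong.

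\begin{corollary}\label{cor:limit}
Let $\esr\to0$.
\begin{enumerate}
\item If $\esd\in(0,1)$ is fixed, then
\begin{equation}
\sup_{\delta>0}\frac{\Glin(\delta)}{\Gch(\delta)}\le2+o(1),\qquad
\sup_{\delta>0}\frac{G(\delta)}{\Gch(\delta)}\ge\frac{\log(\esd/\esr)}{1-\esd}\to\infty,
\end{equation}
and the ratio of the two constants in \eqref{eq:loglaw} tends to $1$.
\item Suppose instead that $\esd\log(1/\esr)\to0$ and $\log\esd/\log\esr\to0$, as happens for $\esd=(\log\esr)^{-2}$. If $\delta=x\,h_2(\esr)$ with $x>0$ fixed, then
\begin{equation}\label{eq:threecurves}
\frac{\Gch(\delta)}{\esr}\to\min\{x,1\},\qquad
\frac{\Glin(\delta)}{\esr}\to\min\{2x,1\},\qquad
\frac{G(\delta)}{\esr}\to h_2\bigl(\min\{x,\tfrac12\}\bigr).
\end{equation}
\end{enumerate}
\end{corollary}

In the regime of part 2 with $x\le 1/2$, both \eqref{eq:upperlin} and \eqref{eq:uppergen} are asymptotically tight. In particular, the right side of \eqref{eq:upperlin} cannot be multiplied by any universal constant smaller than $1$.

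We turn to the proofs, and first explain the idea of the converse. A positive gain means that the relay cannot decode, so its observation leaves an affine space of candidates. If $H(M\mid\bX)$ is small, the two erasure patterns can be coupled so that the destination sees only a few symbols that the relay missed. These symbols cut out a subspace of small codimension, and in that subspace the transmitted word must be among the most likely words given $M$. The positions of the symbols depend on the transmitted word, so one cannot simply count them as one bit each. A union bound over the positions would lose a logarithmic factor, and Theorem~\ref{th:lower} shows that sparse codebooks really gain this factor. For linear codebooks, the polynomial method removes it.

The first lemma is a one-sided form of Marton's sequential coupling \cite{Ma86}. A random set $\cE\subseteq\{1,\dots,n\}$ is called an \emph{$\varepsilon$-pattern} if it contains each index independently with probability $\varepsilon$.

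\begin{lemma}\label{lem:coupling}
Let $\cE$ be an $\esr$-pattern, jointly distributed with a random variable $W$ that takes finitely many values. On an extension of the probability space, there is an $\esd$-pattern $\cF$, independent of $W$, such that
\begin{equation}
\E|\cE\setminus\cF|\le I(\cE;W)/\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
Let $E_i$ and $F_i$ denote the indicators of $i\in\cE$ and $i\in\cF$, and let $p_i=\Prob(E_i=1\mid W,E_1,\dots,E_{i-1})$. Generate $F_i$ from $(p_i,E_i)$ and fresh randomness as follows.
\begin{itemize}
\item If $p_i\le\esd$, set $F_i=1$ when $E_i=1$, and set $F_i=1$ with probability $(\esd-p_i)/(1-p_i)$ when $E_i=0$.
\item If $p_i>\esd$, set $F_i=0$ when $E_i=0$, and set $F_i=1$ with probability $\esd/p_i$ when $E_i=1$.
\end{itemize}
Condition on $W$ and on $(E_j,F_j)_{j<i}$. The earlier $F_j$ were produced from $W$, $(E_j)_{j<i}$ and independent randomness, so $E_i$ still equals $1$ with probability $p_i$. Hence $F_i=1$ with probability $\esd$, and $(E_i,F_i)=(1,0)$ with probability $(p_i-\esd)^+$. It follows that $\cF$ is an $\esd$-pattern independent of $W$, and that $\E|\cE\setminus\cF|=\sum_i\E(p_i-\esd)^+$.

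Let $\tilde p=\esr2^\Lambda/(1-\esr+\esr2^\Lambda)$. For every $p\in[0,1]$, \eqref{eq:Lambda} gives
\begin{equation}
D(p\|\esr)=D(p\|\tilde p)+\Lambda p-\log(1-\esr+\esr2^\Lambda)\ge\Lambda(p-\esd).
\end{equation}
Thus $D(p\|\esr)\ge\Lambda(p-\esd)^+$. As the $E_i$ are independent, the chain rule yields $I(\cE;W)=\sum_i\E\,D(p_i\|\esr)$, and the claim follows.
\end{proof}

The second lemma says that few points can be nearly the heaviest in a subspace of small codimension, even when each point chooses its own subspace. Its proof is the triangular criterion for linear independence \cite{BF92}. The statement is in the spirit of the bounds for Nikodym sets over finite fields that come from Dvir's polynomial method \cite{Dv09}.

\begin{lemma}\label{lem:poly}
Let $A$ be an affine space of dimension $N$ over $\F_2$, let $w:A\to\mathbb{R}$, and let $k\ge0$ and $t\ge1$ be integers. Let $B$ be the set of all $x\in A$ for which there is an affine subspace $V_x\subseteq A$ of codimension at most $k$ such that
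\begin{equation}
x\in V_x,\qquad\bigl|\{x'\in V_x:\ w(x')\ge w(x)\}\bigr|\le t .
\end{equation}
Then $|B|\le t\sum_{j\le k}\binom Nj$.
\end{lemma}

\begin{proof}
Pick a point $x_1\in B$ of smallest weight $w$, and delete from $B$ all the points of $V_{x_1}$. The deleted points include $x_1$ and have weight at least $w(x_1)$, so there are at most $t$ of them. Repeat on the remaining points until none is left. This produces $x_1,\dots,x_r$ with $r\ge|B|/t$, such that $x_i\in V_{x_i}$, and $x_j\notin V_{x_i}$ for $j>i$.

Let $f_i:A\to\F_2$ be the indicator of $V_{x_i}$. The matrix $(f_i(x_j))_{i,j}$ is triangular with ones on the diagonal, so $f_1,\dots,f_r$ are linearly independent. Identify $A$ with $\F_2^N$. Each $V_{x_i}$ is defined by at most $k$ affine equations, so $f_i$ is a product of at most $k$ affine functions. Therefore $f_i$ lies in the span of the multilinear monomials of degree at most $k$. There are $\sum_{j\le k}\binom Nj$ such monomials, and this number bounds $r$.
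\end{proof}

The third lemma turns this count into an inequality between entropies. For a set $\cE$, we write $\bY_{\cE}$ for the word $\bX$ with the positions in $\cE$ erased.

\begin{lemma}\label{lem:entropy}
Let $\bX$ take values in an affine subspace $\cL\subseteq\F_2^n$, and let $\cE$ and $\cF$ be random subsets of $\{1,\dots,n\}$. Let $M$ be a function of $\bY_\cE$, and suppose that $\cF$ is independent of $(\bX,M)$. Let $N$ be the dimension of the space $A$ of all words of $\cL$ that agree with $\bX$ outside $\cE$. Then, for every $s\ge0$,
\begin{equation}\label{eq:entropy}
H(\bX\mid\bY_\cE)\le H(\bX\mid\bY_\cF,M)+s\,\E|\cE\setminus\cF|+\log(1+2^{-s})\,\E N+2\log(n+1)+1 .
\end{equation}
\end{lemma}

\begin{proof}
Set $w_m(x)=\Prob(\bX=x,M=m)$ and $K=|\cE\setminus\cF|$. Let $V$ be the set of words of $A$ that agree with $\bX$ on $\cE\setminus\cF$. This is an affine subspace of $A$ that contains $\bX$ and has codimension at most $K$. Define
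\begin{equation}
T=\bigl|\{x\in V:\ w_M(x)\ge w_M(\bX)\}\bigr|,\qquad L=\lceil\log T\rceil .
\end{equation}

Because $\cF$ is independent of $(\bX,M)$, the conditional law of $\bX$ given $(\bY_\cF,M)$ is proportional to $w_M$ on the words that agree with $\bX$ outside $\cF$. Every word of $V$ is of this kind. So the conditional probability of the true word is at most $1/T$, and
\begin{equation}\label{eq:EL}
\E L\le\E\log T+1\le H(\bX\mid\bY_\cF,M)+1 .
\end{equation}

Now fix the values of $\bY_\cE$, $K$ and $L$. The value of $\bY_\cE$ determines $A$, $N$ and $M$. The subspace $V$ shows that $\bX$ belongs to the set $B$ of Lemma~\ref{lem:poly}, taken with $w=w_M$, $k=K$ and $t=2^L$. This set depends only on the values that we have fixed. Since $K$ and $L$ take values in $\{0,\dots,n\}$,
\begin{equation}
H(\bX\mid\bY_\cE)\le H(K,L)+H(\bX\mid\bY_\cE,K,L)\le2\log(n+1)+\E L+\E\log\sum_{j\le K}\binom Nj .
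\end{equation}
To conclude, use \eqref{eq:EL} and the bound $\sum_{j\le K}\binom Nj\le\sum_{j=0}^N\binom Nj2^{s(K-j)}=2^{sK}(1+2^{-s})^N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Take a sequence of codes showing that $g$ is $\kappa$-achievable. Denote their rates by $1-\esr+g_n$ and their excess dimensions by $\kappa_n$. Let $\cL=\operatorname{aff}(\cC)$, and let $\cE$ be the set of positions erased at the relay, so that $\bysr=\bY_\cE$. By Fano's inequality, $H(\bX\mid\bysd,M)=o(n)$.

We first bound the part of the relay message that describes noise. As $M$ and $\bysd$ are conditionally independent given $\bX$,
\begin{equation}
\begin{split}
n(1-\esr+g_n)&=I(\bX;\bysd)+H(M\mid\bysd)-H(M\mid\bX)+o(n)\\
&\le n(1-\esd)+n\crd-H(M\mid\bX)+o(n).
\end{split}
\end{equation}
The pattern $\cE$ is independent of $\bX$, and $M$ is a function of $(\bX,\cE)$. Hence, by \eqref{eq:standing},
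\begin{equation}
I(\cE;\bX,M)=H(M\mid\bX)\le n(\delta-g_n)+o(n).
\end{equation}

Apply Lemma~\ref{lem:coupling} with $W=(\bX,M)$. The resulting set $\cF$ is an $\esd$-pattern independent of $(\bX,M)$, as is the actual erasure pattern of the destination. So $(\bX,M,\bY_\cF)$ has the same law as $(\bX,M,\bysd)$, and
\begin{equation}\label{eq:step1}
H(\bX\mid\bY_\cF,M)=o(n),\qquad\E|\cE\setminus\cF|\le n(\delta-g_n)/\Lambda+o(n).
\end{equation}

Next, let $\nu=H(\bX\mid\bysr)=\log|\cC|-I(\bX;\bysr)$, and let $N$ be as in Lemma~\ref{lem:entropy}. We bound $I(\bX;\bysr)$ in two ways. It is at most $n(1-\esr)$. It is also at most $\dim\cL-\E N$, because for fixed $\cE$ the unerased symbols lie in a projection of $\cL$ of dimension $\dim\cL-N$. Therefore
\begin{equation}\label{eq:step2}
\nu\ge ng_n,\qquad\E N\le\nu+n\kappa_n .
\end{equation}

Fix $s\ge0$ and put $\beta=\log(1+2^{-s})\in(0,1]$. Substituting \eqref{eq:step1} and \eqref{eq:step2} into \eqref{eq:entropy} gives
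\begin{equation}
(1-\beta)\,g_n\le(1-\beta)\frac{\nu}{n}\le\frac s\Lambda(\delta-g_n)+\beta\kappa_n+o(1).
\end{equation}
Since $g_n\ge g-o(1)$ and $\kappa_n\le\kappa+o(1)$, we obtain
\begin{equation}\label{eq:tangent}
g\le\frac s\Lambda\,(\delta-g)+(g+\kappa)\log(1+2^{-s})\qquad\text{for all }s\ge0 .
\end{equation}

Set $y=(\delta-g)/(\Lambda(g+\kappa))$. Then \eqref{eq:tangent} reads $g/(g+\kappa)\le sy+\log(1+2^{-s})$, and letting $s\to\infty$ shows that $y>0$. If $y<1/2$, the choice $s=\log((1-y)/y)$ makes the right side equal to $h_2(y)$, so $y\ge h_2^{-1}(g/(g+\kappa))$. If $y\ge1/2$, this last inequality holds trivially. We have proved \eqref{eq:upper}.

For $\kappa=0$, \eqref{eq:upper} becomes $\delta\ge g(1+\Lambda/2)$, which gives \eqref{eq:upperlin}. Finally, $\dim\cL\le n$ implies $\kappa_n\le\esr-g_n$. So every achievable gain $g>0$ is $(\esr-g)$-achievable. Using \eqref{eq:upper} with $\kappa=\esr-g$ and letting $g\uparrow G(\delta)$ gives \eqref{eq:uppergen}, which is trivial if $G(\delta)=0$.
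\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
As in \cite{MHU18}, we use two blocks that share the link. In the first, the source adds a sparse word to a word that the relay can decode. The relay reports only the positions where it saw a one of the sparse word, so it pays for describing erasures only on a fraction $\eta$ of the block. The second block uses decode-and-forward.

Let $U$ be a uniform bit, let $Z$ be an independent bit that equals $1$ with probability $\eta$, and let the channel input be $U\oplus Z$. Define $\hat Y=1$ if $\ysr$ is unerased and differs from $U$, and $\hat Y=0$ otherwise. Thus $\hat Y=1$ exactly when $Z=1$ and $\ysr$ is unerased. Let $\tilde Z$ be $\ysd\oplus U$, with erasures left in place, so that $\tilde Z$ is the output of a BEC$(\esd)$ with input $Z$. We have
\begin{equation}
H(\hat Y\mid Z)=\eta h_2(\esr),\qquad H(Z\mid\hat Y)=h_2(\eta)+\eta h_2(\esr)-h_2((1-\esr)\eta).
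\end{equation}
Hence
\begin{equation}\label{eq:gammaH}
\gamma(\eta)=\esr h_2(\eta)-\esd H(Z\mid\hat Y).
\end{equation}
The erasures in $\tilde Z$ are independent of $(Z,\hat Y)$, so
\begin{align}
I(Z;\hat Y,\tilde Z)&=h_2(\eta)-\esd H(Z\mid\hat Y)=(1-\esr)h_2(\eta)+\gamma(\eta),\label{eq:IZ}\\
H(\hat Y\mid\tilde Z)&=\esd I(Z;\hat Y)+H(\hat Y\mid Z)=(\esd-\esr)h_2(\eta)+\gamma(\eta)+\eta h_2(\esr).\label{eq:HY}
\end{align}

Suppose first that $\eta<1/2$. Fix $\alpha'\in(0,\alpha)$ and a small $\zeta>0$. The first block has length $n_1=\alpha'n$; we ignore rounding. Draw two independent random codebooks, with i.i.d.\ entries distributed as $U$ and as $Z$, and with rates
\begin{equation}
R_U=(1-\esr)(1-h_2(\eta))-\zeta,\qquad R_Z=I(Z;\hat Y,\tilde Z)-\zeta .
\end{equation}
The source sends the sum $\mathbf U\oplus\mathbf Z$ of one word from each. Decoding is by joint typicality, in four steps.
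\begin{enumerate}
\item The relay decodes $\mathbf U$, treating $\mathbf Z$ as noise. It succeeds because $I(U;\ysr)=(1-\esr)(1-h_2(\eta))>R_U$.
\item The relay forwards $n_1(\esd-\esr)(1-h_2(\eta))$ bits of the index of $\mathbf U$. The remaining candidates form a random codebook of rate $I(U;\ysd)-\zeta$. So the destination decodes $\mathbf U$ and computes $\tilde{\mathbf Z}$.
\item The relay computes $\hat{\mathbf Y}$ and sends a random bin index of it, of rate $H(\hat Y\mid\tilde Z)+\zeta$. The destination recovers $\hat{\mathbf Y}$ by the Slepian--Wolf theorem \cite{SW73}.
\item The destination decodes $\mathbf Z$ from $(\hat{\mathbf Y},\tilde{\mathbf Z})$. It succeeds because $R_Z<I(Z;\hat Y,\tilde Z)$.
\end{enumerate}
To bound the error probability, run each step on the true outputs of the earlier steps and take a union bound. On average over the codebooks, the transmitted and received sequences are i.i.d.\ with the single-letter law above, and each competing codeword is independent of them. So each step fails with vanishing probability, and some fixed choice of codebooks and bins has vanishing error probability. Discard the messages whose error probability is at least $1/2$. They are a vanishing fraction, and the remaining codewords are distinct.

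By \eqref{eq:IZ}, the rate of the first block tends to $1-\esr+\gamma(\eta)-2\zeta$. By \eqref{eq:HY}, the block uses $\esd-\esr+\gamma(\eta)+\eta h_2(\esr)+\zeta$ link bits per symbol.

On the other $n-n_1$ symbols, use the decode-and-forward scheme of Section~\ref{sec:prel}, with a linear codebook $\cC_2$ of rate $1-\esr-\zeta$ and $\esd-\esr$ link bits per symbol. By \eqref{eq:linkcond} and $\alpha'<\alpha$, the two blocks together need fewer than $n\crd$ link bits when $\zeta$ is small. The overall gain is at least $\alpha'\gamma(\eta)-2\zeta$. The overall codebook lies in the affine space $\F_2^{n_1}\times\cC_2$, so its excess dimension is at most $\alpha'(\esr-\gamma(\eta)+2\zeta)+o(1)$, which is below $\alpha\esr$ for small $\zeta$. Letting $\zeta\to0$ and then $\alpha'\to\alpha$ proves the first claim for $\eta<1/2$.

If $\eta=1/2$, set $\mathbf U=0$ and omit steps 1 and 2. Draw the codebook for $\mathbf Z$ as a random coset code. Its words are uniform and pairwise independent \cite[Section 6.2]{Ga68}, which is all that steps 3 and 4 require. An affine encoder with error probability below $1/2$ is injective, so no message has to be discarded. The overall codebook is then linear, and both claims follow as before.
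\end{proof}

For the corollaries we need simple estimates of $\gamma$. Given $\hat Y$, the bit $Z$ is determined by $Z-\hat Y$, which equals $1$ with probability $\esr\eta$. So $H(Z\mid\hat Y)\le h_2(\esr\eta)$. From \eqref{eq:gammaH} and $t\log(1/t)\le h_2(t)\le t\log(e/t)$, we get
\begin{equation}\label{eq:gammabounds}
\esr h_2(\eta)\ \ge\ \gamma(\eta)\ \ge\ \esr h_2(\eta)-\esd h_2(\esr\eta)\ \ge\ \esr\eta\Bigl[(1-\esd)\log\frac1\eta-\esd\log\frac e{\esr}\Bigr].
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
By \eqref{eq:gammabounds}, there is an $\eta_0\in(0,1/2]$, depending only on $\esr$ and $\esd$, such that
\begin{equation}\label{eq:eta0}
\gamma(\eta)\ge\tfrac12\esr(1-\esd)\,\eta\log(1/\eta)\ge\eta\qquad\text{for }0<\eta\le\eta_0 .
\end{equation}
If $\eta\le\eta_0$ and $\alpha\le1$ satisfy \eqref{eq:linkcond} with equality, and $\kappa\ge\alpha\esr$, then Theorem~\ref{th:lower} gives
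\begin{equation}\label{eq:gapach}
\delta-G_\kappa(\delta)\le\alpha\,\eta\,h_2(\esr)\le\delta\,\frac{\eta\,h_2(\esr)}{\gamma(\eta)} .
\end{equation}

\emph{Part 1.} Let $\delta\le\eta_0$. The function $\gamma(\eta)+\eta h_2(\esr)$ is continuous, tends to $0$ as $\eta\to0$, and is at least $\delta$ at $\eta=\delta$. So it equals $\delta$ at some $\eta\le\delta$. Apply \eqref{eq:gapach} with this $\eta$ and $\alpha=\kappa=1$. By \eqref{eq:gammabounds},
\begin{equation}
\gamma(\eta)/\eta\ge\esr(1-\esd)\log(1/\delta)-O(1),
\end{equation}
which yields the right inequality in \eqref{eq:loglaw}. In particular, $G(\delta)/\delta\to1$. The left inequality now follows from \eqref{eq:uppergen}, because $h_2^{-1}(t)\sim t/\log(1/t)$ as $t\to0$. The strict separation follows by comparing $G(\delta)/\delta\to1$ with \eqref{eq:upperlin}.

\emph{Part 2.} Write $g=G_\kappa(\delta)$ and $\ell=\log(2+\kappa/\delta)\ge1$. If $g\le\delta/2$, then $\delta-g\ge\delta/(2\ell)$. Otherwise, apply \eqref{eq:tangent}, which extends to the supremum $g$ by continuity, with $s=\log(4(g+\kappa)/g)$. Since $\log(1+2^{-s})\le2\cdot2^{-s}$, the last term of \eqref{eq:tangent} is at most $g/2$. Also, $s\le\log(4+8\kappa/\delta)\le3+\ell\le4\ell$. Therefore
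\begin{equation}
\delta-g\ge\frac{\Lambda g}{2s}\ge\frac{\Lambda\,\delta}{16\,\ell},
\end{equation}
and we may take $c_1=\min\{1/2,\Lambda/16\}$.

For the other direction, suppose first that $\delta>\eta_0\kappa$. Then $\ell\le\log(2+1/\eta_0)$, and the bound $\delta-g\le\delta$ is enough. If $\delta\le\eta_0\kappa$, take $\eta=\delta/\kappa$ and $\alpha=\delta/(\gamma(\eta)+\eta h_2(\esr))$. By \eqref{eq:eta0}, $\alpha\le\delta/\eta=\kappa\le1$, so \eqref{eq:gapach} applies. Together with \eqref{eq:eta0}, it gives
\begin{equation}
\delta-g\le\frac{2h_2(\esr)}{\esr(1-\esd)}\cdot\frac{\delta}{\log(\kappa/\delta)} .
\end{equation}
Since $\kappa/\delta\ge2$, we have $\ell\le2\log(\kappa/\delta)$, and the right inequality in \eqref{eq:tradeoff} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
In both parts, $h_2(\esr)\sim\esr\log(1/\esr)$.

\emph{Part 1.} By \eqref{eq:Lambdabounds}, $\Lambda\to\infty$. Then \eqref{eq:Lambda} gives $\esr2^\Lambda=(1-o(1))\,2^{\esd\Lambda}$, so
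\begin{equation}
\Lambda\sim\frac{\log(1/\esr)}{1-\esd}\sim\frac{h_2(\esr)}{\esr(1-\esd)} .
\end{equation}
This is the claim about the constants. By \eqref{eq:cutset} and \eqref{eq:upperlin}, $\Glin(\delta)\le\min\{\esr(1-\esd),2\delta/\Lambda\}$. Dividing by the lower estimate in \eqref{eq:chainbounds}, we find for every $\delta$
\begin{equation}
\frac{\Glin(\delta)}{\Gch(\delta)}\le\max\Bigl\{1,\ \frac2\Lambda\Bigl(1+\frac{h_2(\esr)}{\esr(1-\esd)}\Bigr)\Bigr\}=2+o(1).
\end{equation}
For the claim about $G$, fix the channel and let $\delta\to0$. Then $G(\delta)/\delta\to1$, whereas $\Gch(\delta)/\delta\le(1-\esd)/\log(\esd/\esr)$ by \eqref{eq:chainbounds}.

\emph{Part 2.} Here $\esd\to0$ and $\log(\esd/\esr)\sim\log(1/\esr)$. The first limit in \eqref{eq:threecurves} follows from \eqref{eq:chainbounds}. By \eqref{eq:Lambdabounds}, $\Lambda\sim\log(1/\esr)$, so $\delta/(\Lambda\esr)\to x$. Theorem~\ref{th:upper} then gives
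\begin{equation}
\Glin(\delta)/\esr\le2x+o(1),\qquad h_2^{-1}\bigl(G(\delta)/\esr\bigr)\le x+o(1),
\end{equation}
and both gains are at most $\esr$ by \eqref{eq:cutset}. These are the required upper bounds.

For the lower bounds, fix $\eta\in(0,1/2]$. Since $\esd h_2(\esr\eta)\le\esd h_2(\esr)=o(\esr)$, \eqref{eq:gammabounds} shows that $\gamma(\eta)/\esr\to h_2(\eta)$. In particular, $\gamma(\eta)=o(h_2(\esr))$, so the largest $\alpha\le1$ allowed by \eqref{eq:linkcond} tends to $\min\{1,x/\eta\}$. Apply Theorem~\ref{th:lower} with $\eta=1/2$ for $\Glin$, and with $\eta=\min\{x,1/2\}$ for $G$.
\end{proof}

\section{Numerical Results}\label{sec:num}

Take $(\esd,\esr)=(0.4,0.2)$, one of the two examples in \cite{MHU18}. The threshold is $\crd=0.2$, where decode-and-forward achieves the rate $0.8$. Equation \eqref{eq:Lambda} gives $2.74<\Lambda<2.75$, so $\Glin(\delta)\le0.422\,\delta$ for all $\delta$. For small $\delta$, the maximum in \eqref{eq:chain} is attained near $q=0.26$, and $\Gch(\delta)\approx0.156\,\delta$.

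Table~\ref{tab:num} lists the gain per unit of excess link rate at four points given by Theorem~\ref{th:lower} with $\alpha=1$. For instance, at $\crd\approx0.2277$, chaining achieves the rate $0.8043$, no linear codebook exceeds $0.8117$, and the sparse superposition achieves $0.8132$.

\begin{table}[ht]
\centering
\caption{Gain divided by $\delta$, for $\esd=0.4$ and $\esr=0.2$. The cut-set bound equals $1$ in every row.}
\label{tab:num}
\begin{tabular}{cc|cccc}
$\eta$ & $\delta$ & Chaining \eqref{eq:chain} & Linear codebooks, & Achievable by & All codebooks,\\
 & & & upper bound \eqref{eq:upperlin} & Theorem~\ref{th:lower} & upper bound \eqref{eq:uppergen}\\
\hline
$0.001$ & $0.00191$ & $0.156$ & $0.422$ & $0.621$ & $0.815$\\
$0.01$ & $0.01506$ & $0.156$ & $0.422$ & $0.520$ & $0.760$\\
$0.02$ & $0.02772$ & $0.156$ & $0.422$ & $0.479$ & $0.737$\\
$0.04$ & $0.05060$ & $0.156$ & $0.422$ & $0.429$ & $0.708$
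\end{tabular}
\end{table}

Using the last row with $\alpha<1$ gives $G(\delta)\ge0.429\,\delta$ for all $\delta\le0.05$. So, on this channel, linear codebooks are strictly suboptimal on the whole interval $0.2<\crd\le0.25$. On the same interval, the gain of Theorem~\ref{th:lower} is more than $2.7$ times that of \eqref{eq:chain}.

Our bounds are most informative near the threshold. We claim no improvement at the point $(\esd,\esr,\crd)=(0.85,0.5,0.99125)$ discussed in \cite{BSC14,MHU18}, which lies far above it.

\section{Concluding Remarks}\label{sec:concl}

We have shown that, on the erasure relay channel with $0<\esr<\esd<1$, linear codebooks stop being optimal as soon as the link rate passes the decode-and-forward threshold. For a fixed direct link and $\esr\to0$, no linear codebook and no relay strategy can improve the chaining gain \eqref{eq:chain} by more than a factor $2+o(1)$. A sparse superposition improves it by an unbounded factor near the threshold.

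Several questions remain. For fixed erasure probabilities, we have not determined the slope of $\Glin$ at $0$, or the exact constant in \eqref{eq:loglaw}. Linear codebooks are optimal again once $\crd\ge h_2(\esr)+\esd(1-\esr)$, since the relay can then convey its whole observation. We do not know whether they become optimal earlier. Finally, \eqref{eq:Lambda} has no positive solution when $\esr\ge\esd$, and our argument says nothing about linear codebooks in that case.

\end{document}
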